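# Predictive Control Barrier Functions for Cooperative Fleets: A Sharp Risk Threshold for Safety Without a Backup Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how unsafe a nominal control law can be if prediction along it is still to keep a fleet safe for all time. The agents cooperate, have known and decoupled discrete-time nonlinear dynamics with input constraints, and face online constraints on one or two agents each. Every agent has a randomized nominal law. The risk of a constraint is the probability that these laws violate it, starting from the worst state $T$ steps earlier (or from the initial state, for the earliest constraints). Suppose that each agent's risks sum to at most $\epsilon$ per step. We find an explicit threshold $\epsilon^*(T)$, with $T\epsilon^*(T)\to\frac{\sqrt2-1}{2}e^{\sqrt2-2}\approx0.115$. Below it, a predictive control barrier function prevents every violation, with no backup controller or terminal set, and with a horizon independent of the number of agents. Above it, there are fleets for which no safe trajectory exists. Given unrestricted message sizes and local computation, the controller can be distributed using polylogarithmically many communication rounds per step. If $T\epsilon\le1/128$, a simple pairwise negotiation suffices and overrides each agent with probability at most $80T\epsilon$ per $T$ steps.

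## I. Introduction

Control Barrier Functions (CBFs) reduce safety for all time to a condition on the current input [1]. The difficulty is to ensure that this condition stays feasible when inputs are bounded and many constraints act together. For example, a satellite that dodges one conjunction changes its miss distance at every later conjunction, and may leave a neighbor with no feasible maneuver.

Breeden and Panagou [2] proposed building a Predictive CBF (PCBF) from a nominal path that is allowed to be unsafe. Their theorem assumes unbounded inputs and treats only the first predicted conflict. They identified simultaneous conflicts as an obstacle, and left input constraints and distributed controllers open. Once inputs are bounded, not every nominal law can be repaired, so behind these problems lies a quantitative question: how unsafe may the nominal law be?

This paper answers that question for cooperative fleets with known dynamics and pairwise constraints. Intuitively, we replace the single nominal path by a random family of feasible paths, such as a flight plan with random waypoint offsets. Suppose that each agent's worst-case probabilities of violating the constraints due $T$ steps ahead sum to at most $\epsilon$ (Assumption 1). The critical value is

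$$\epsilon^*(T)\triangleq\max_{0\le q\le1/T}\;q\,(1-q)^{2T-2}(1-Tq).\tag{1}$$

If $\epsilon<\epsilon^*(T)$, a receding horizon controller keeps any number of agents safe forever (Theorem 1). The guarantee is deterministic, and probability serves only to measure how many options remain. If $\epsilon>\epsilon^*(T)$, then some fleet defeats even a centralized planner that knows the whole future (Theorem 2). Thus, in the worst case over fleets, bounded prediction has the same threshold as complete foresight.

The usual infinite-horizon guarantees under input constraints begin from a behavior already known to be safe. Examples are backup controllers [3], terminal CBFs [4], and, for fleets, braking maneuvers [5], loiter circles [6], and contingency plans [7]. Rollout filters that omit this ingredient, such as [8], certify only a finite horizon. Results on model predictive control without terminal constraints, such as [9], concern stabilization to a safe equilibrium. Here, no safe behavior is supplied, and the nominal fleet may collide with probability one.

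Our tools come from Shearer's form of the Lovász Local Lemma [10], [11], and in particular from a rounding argument of Harvey, Srivastava, and Vondrák [12]. For $T=1$, the time steps decouple, and $\epsilon^*=1/4$ is the known threshold for independent transversals [13], [14]. Related methods handle a single growing sequence [15], [16], or changing constraints when earlier choices may be revised [17]. The local lemma does not apply directly to our problem, because a collision can depend on the entire past of both agents, past inputs cannot be revised, and future constraints are unknown. The main new steps are the exact value (1), a matching construction, and a gluing lemma that takes the place of the terminal set.

The remainder proceeds as follows. Section II fixes the model. Section III constructs the PCBF, proves that (1) is sharp, and gives two distributed controllers. Section IV derives a thrust bound for vehicle fleets, and Section V concludes.

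## II. Preliminaries

### A. Notations

Inequalities between vectors are coordinatewise. Given a finite graph with vertex set $E$, let $\Gamma(e)$ consist of $e$ and its neighbors. A set of vertices is a *clique* if all its members are adjacent, and is *independent* if no two are. For $p\in\mathbb R^E_{\ge0}$ and $S\subseteq E$, let

$$Z_p(S)\triangleq\sum_{I\subseteq S\text{ independent}}\ \prod_{e\in I}(-p_e).$$

*Shearer's region* is $\mathcal R\triangleq\{p\ge0\mid Z_p(S)>0,\ \forall S\subseteq E\}$. Vertices of weight zero do not affect membership in $\mathcal R$. For $e\notin S$, define

$$v_p(S,e)\triangleq\log\frac{Z_p(S\setminus\Gamma(e))}{Z_p(S)},\qquad r_p(S,e)\triangleq p_e\exp v_p(S,e),$$

whenever $Z_p$ is positive on all subsets of $S$. An independent set meets a clique $K$ at most once, so

$$Z_p(S)=Z_p(S\setminus K)\Big(1-\sum_{e\in S\cap K}r_p(S\setminus K,e)\Big).\tag{2}$$

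In particular, $r_p<1$ if $p\in\mathcal R$. List $S\cap\Gamma(e)$ as $f_1,f_2,\dots$, and let $S_i=S\setminus\{f_1,\dots,f_i\}$. Removing the $f_i$ one at a time using (2) gives the standard recurrence [12]

$$v_p(S,e)=\sum_i\psi\big(r_p(S_i,f_i)\big),\qquad\psi(r)\triangleq-\log(1-r).\tag{3}$$

The function $\psi$ is increasing and convex. We will often use the following known monotonicity property [11].

**Lemma 1.** *If $p\in\mathcal R$ and $0\le p'\le p$, then $p'\in\mathcal R$ and $0\le v_{p'}\le v_p$. In particular, $v_p(S,e)$ is nondecreasing in $S$.*

*Proof.* Induct on $|S|$. For $f\in S$, the hypothesis gives $r_{p'}(S\setminus\{f\},f)\le r_p(S\setminus\{f\},f)<1$. Thus $Z_{p'}(S)>0$ by (2), and $0\le v_{p'}(S,e)\le v_p(S,e)$ by (3). Shrinking $S$ is equivalent to setting weights to zero. ∎

### B. Control Barrier Functions

We consider agents $a=1,\dots,N$ with known dynamics

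$$x_a(t+1)=f_a(t,x_a(t),u_a(t)),\qquad u_a(t)\in\mathcal U_a,\tag{4}$$

for $t=0,1,\dots$, with joint state $x\in\mathcal X=\prod_a\mathcal X_a$. All functions are assumed measurable, and no smoothness or convexity is required.

A *constraint* $e$ consists of a group $J_e$ of one or two agents, a due time $k_e$, and a function $h_e$ of the states of the agents in $J_e$. Finitely many constraints are due at each time, and the safe set is

$$\mathcal S(t)\triangleq\{x\in\mathcal X\mid h_e(x)\le0\text{ for all }e\text{ with }k_e=t\}.$$

This model covers safety between samples of a continuous-time system. To see this, store the previous state and input in $x_a$, and let $h_e$ be a maximum over the sampling interval.

A controller has *preview* $L$ if at time $t$ it knows only the constraints with $k_e\le t+L$. Later constraints may be chosen by an adversary who observes the fleet, subject to Assumption 1 below.

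**Definition 1.** A function $\varphi(t,x)$ of the state and the previewed constraints is a *CBF* if, whenever $\varphi(t,x)<0$, there are inputs $u_a\in\mathcal U_a$ that give $x(t+1)\in\mathcal X$ and $\varphi(t+1,x(t+1))<0$, whichever constraints are revealed next.

By induction, any controller that selects such inputs renders $\{\varphi<0\}$ forward invariant.

## III. Predictive Control Barrier Functions for Fleets

The construction uses randomized nominal paths (Section III-A), a graph of future constraints (Section III-B), and a barrier built on this graph (Section III-C). We then show that the threshold is sharp (Section III-D) and distribute the controller (Section III-E).

### A. Randomized Paths

Each agent has a nominal law $u_a=\mu_a(t,x_a,\xi_a)\in\mathcal U_a$, which keeps $x_a$ in $\mathcal X_a$ for every value of the *seed* $\xi_a$. Nominally, the seeds are random and are independent across agents and times. Our controllers will choose the seeds instead. Write $x^+(\xi)$ for the next joint state under the seeds $\xi$.

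For $t\le k_e$, let $P_e(t,x)$ be the probability that the nominal paths starting from $(t,x)$ violate $e$. Define the *risk* of $e$ as

$$\epsilon_e\triangleq\begin{cases}\sup_{x\in\mathcal X}P_e(k_e-T,x)&k_e\ge T\\ P_e(0,x(0))&k_e<T,\end{cases}$$

where $T\ge1$ is a fixed integer. The Markov property gives

$$\mathbb E\,P_e(t+1,x^+(\xi))=P_e(t,x)\quad\text{for }t<k_e,\tag{5}$$

so $P_e(t,x)\le\epsilon_e$ whenever $t\le k_e-T$. The *load* of a weight vector $p$ on agent $a$ at time $k$ is the sum of $p_e$ over the constraints with $a\in J_e$ and $k_e=k$.

**Assumption 1.** Every load of the vector $(\epsilon_e)$ is at most $\epsilon$.

Note that the assumption allows $\mathcal X$ to contain unsafe states, as well as states from which a collision is unavoidable.

**Remark 1.** Suppose that, from every state, the nominal law of $x_a$ after $T$ steps is at most $M$ times a fixed law $\nu_a$. Then for $k_e\ge T$, the risk $\epsilon_e$ is at most $M^2$ times the violation probability under $\prod_a\nu_a$. Thus, $T\epsilon$ can be read as the number of collisions per agent per mixing time in a fleet that takes no evasive action.

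### B. Future Constraints on the Propagated Paths

Call a pair (agent, time) a *site*, and define the *footprint* of $e$ as the set of sites

$$V_e\triangleq J_e\times\{k_e-T,\dots,k_e-1\}.$$

Two constraints are adjacent if their footprints meet. From now on, $\mathcal R$ refers to this graph on a finite set of constraints. The next lemma is the source of the constant (1). Its proof refines the site-removal induction of [18] by distinguishing two kinds of sites.

**Lemma 2.** *If every load of $p\ge0$ is at most $\epsilon^*(T)$, then $p\in\mathcal R$.*

*Proof.* Let $q\in(0,1/T)$ attain (1), and fix $S\subseteq E$. For a finite set $V$ of sites, let $Y(V)=Z_p(\{e\in S\mid V_e\subseteq V\})$. Call $s=(a,j)\in V$ an *end site* if $(a,j-1)\notin V$ or $(a,j+1)\notin V$. We show by induction on $|V|$ that $Y(V)>0$ and that

$$\frac{Y(V)}{Y(V\setminus\{s\})}\ge\begin{cases}1-q&\text{if }s\text{ is an end site}\\1-Tq&\text{for every }s\in V.\end{cases}\tag{6}$$

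We have $Y(\emptyset)=1$. The constraints whose footprints contain $s$ form a clique, so

$$Y(V)=Y(V\setminus\{s\})-\sum_{e\in S:\ s\in V_e\subseteq V}p_e\,Y(V\setminus V_e).\tag{7}$$

To pass from $V\setminus\{s\}$ to $V\setminus V_e$, first remove the other $T-1$ sites of agent $a$, working outward from $s$. Each is an end site when it is removed. If $e$ has a second agent, remove any one of its sites in $V_e$, followed by $T-1$ end sites. The induction hypothesis then gives

$$Y(V\setminus V_e)\le\frac{Y(V\setminus\{s\})}{(1-q)^{2T-2}(1-Tq)}=\frac{q}{\epsilon^*}\,Y(V\setminus\{s\}).$$

The constraints in (7) have at most $T$ different due times, and only one if $s$ is an end site. Their weights therefore sum to at most $T\epsilon^*$ or $\epsilon^*$, respectively, which proves (6). Taking $V$ to contain every footprint gives $Z_p(S)>0$. ∎

For example, $\epsilon^*(1)=1/4$ and $\epsilon^*(2)=(107+51\sqrt{17})/4096\approx0.0775$. In general, substitute $y=Tq$ in (1). On $[0,1]$, the function $(1-y/T)^{T-1}$ is at least $e^{-y}$ and converges uniformly to it. Hence

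$$T\epsilon^*(T)\ \ge\ \max_{0\le y\le1}y(1-y)e^{-2y}=\frac{\sqrt2-1}{2}\,e^{\sqrt2-2},$$

with equality in the limit $T\to\infty$.

### C. Construction of the Predictive Control Barrier Function

Suppose that $\epsilon<\epsilon^*(T)$, and choose $\kappa>1$ with $\kappa^3\epsilon\le\epsilon^*(T)$. Define

$$d(\kappa)\triangleq4+\left\lceil\frac{4\log(\kappa/(\kappa-1))}{\log\kappa}\right\rceil,\quad D\triangleq T\,d(\kappa),\quad L\triangleq T+2D,\quad\gamma\triangleq\kappa^{1/L}.$$

At time $t$, with $n=\lfloor t/D\rfloor$, give each constraint the weight

$$p_e(t,x)\triangleq\gamma^{k_e-t}\cdot\begin{cases}P_e(t,x)&t\le k_e\le t+T\\ \epsilon_e&t+T<k_e\le(n+1)D+T\\ \kappa^2\epsilon_e&(n+1)D+T<k_e\le(n+2)D+T\\ 0&\text{otherwise.}\end{cases}\tag{8}$$

That is, imminent constraints are weighted by their predicted probabilities, and later ones by their risks. The factor $\kappa^2$ is a reserve that is spent when the horizon advances. The factor $\gamma^{k_e-t}$, which is at most $\kappa$ on the support of (8), is a second reserve that will be spent on distributing the computation. The PCBF is

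$$H(t,x)\triangleq\inf\{s>0\mid p(t,x)/s\in\mathcal R\}-1.\tag{9}$$

By Lemma 1, and because $\mathcal R$ is relatively open, $H(t,x)<0$ if and only if $p(t,x)\in\mathcal R$.

Two lemmas are needed to show that $H$ is a CBF. The first says that seeds can be fixed without leaving $\mathcal R$. It is the rounding argument of [12, Sec. 4.1], stated here for general seeds and weights.

**Lemma 3.** *Let $g(\xi)\in\mathbb R^E_{\ge0}$ be a bounded function of independent seeds, such that the coordinates depending on any one seed form a clique. If $\mathbb E\,g\in\mathcal R$, then $g(\xi)\in\mathcal R$ for some $\xi$.*

*Proof.* Fix the seeds one at a time. Let $p\in\mathcal R$ be the mean of $g$ given the seeds fixed so far, and let $p'(\xi_a)$ be the mean when $\xi_a$ is also fixed. These vectors agree outside a clique $K$. Put $c_e=\exp v_p(E\setminus K,e)$ for $e\in K$. By (2), $\sum_{e\in K}c_ep_e<1$. Since $\mathbb E\,p'=p$, some value of $\xi_a$ satisfies

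$$\sum_{e\in K}c_e\,p'_e(\xi_a)<1.\tag{10}$$

For this value and every $S$, (2) and Lemma 1 give $Z_{p'}(S)\ge Z_p(S\setminus K)\big(1-\sum_{e\in K}c_ep'_e\big)>0$. ∎

The second lemma merges two certificates that overlap on a wide enough buffer. The required width does not depend on the size or the degrees of the graph.

**Lemma 4 (Gluing).** *Let $\kappa>1$. Partition a finite set of constraints into $A$, $B$, $C$, where $A$ and $C$ are at graph distance at least $d(\kappa)$. If*

$$(p_A,\ \kappa^2p_B,\ 0)\in\mathcal R\qquad\text{and}\qquad(0,\ \kappa^2p_B,\ p_C)\in\mathcal R,$$

*then $(p_A,p_B,p_C)\in\mathcal R$.*

The proof is given in the appendix. We can now state the main result.

**Theorem 1.** *Let Assumption 1 hold with $\epsilon<\epsilon^*(T)$. Then $H$ in (9) is a CBF with preview $L$. Moreover, $H(0,x(0))<0$, and $H(t,x)<0$ implies $x\in\mathcal S(t)$. Hence, inputs in $\mathcal U_a$ keep the fleet safe for all time, using a preview that depends only on $T$ and $\epsilon$.*

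*Proof.* First, the weights (8) vanish for $k_e>t+L$, so preview $L$ suffices to evaluate $H$. If $x\notin\mathcal S(t)$, then some constraint has $p_e(t,x)=1$. Thus $Z_p(\{e\})=0$, and $H(t,x)\ge0$. At $t=0$, each weight is at most $\kappa^3\epsilon_e$, so $H(0,x(0))<0$ by Lemma 2.

Next, suppose that $p(t,x)\in\mathcal R$, and define

$$g_e(\xi)\triangleq\begin{cases}0&k_e\le t\\ \gamma^{k_e-t}P_e(t+1,x^+(\xi))&t<k_e\le t+T\\ p_e(t,x)&k_e>t+T.\end{cases}$$

By (5), $\mathbb E\,g\le p(t,x)$, so $\mathbb E\,g\in\mathcal R$. Every coordinate that depends on $\xi_a$ has the site $(a,t)$ in its footprint, so these coordinates form a clique. Lemmas 3 and 1 therefore provide seeds with

$$g(\xi)/\gamma\in\mathcal R.\tag{11}$$

We show that any seeds satisfying (11) give $H(t+1,x^+)<0$. Let $\tilde p$ be the vector (8) evaluated at $(t+1,x^+)$, but with the old value $n=\lfloor t/D\rfloor$. Then $\tilde p\le g(\xi)/\gamma$. Indeed, equality holds except when $k_e=t+T+1$, and there $P_e(t+1,x^+)\le\epsilon_e$. Thus $\tilde p\in\mathcal R$. If $t+1<(n+1)D$, then $p(t+1,x^+)=\tilde p$ and we are done.

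Lastly, suppose that $t+1=(n+1)D$, and write $p=p(t+1,x^+)$. Among the constraints due in $[t+1,t+1+L]$, let $A$ contain those due by $t+1+T$, let $B$ contain those due in the following $D$ steps, and let $C$ contain the rest. Adjacent constraints have due times less than $T$ apart, so $A$ and $C$ are at distance at least $d(\kappa)$. We have $(p_A,\kappa^2p_B,0)=\tilde p\in\mathcal R$. Whichever constraints were just revealed, the loads of $(0,\kappa^2p_B,p_C)$ are at most $\kappa^3\epsilon$, so this vector is in $\mathcal R$ by Lemma 2. Lemma 4 now gives $p\in\mathcal R$. ∎

That is, all of an agent's predicted conflicts are handled by the single inequality (10). This inequality is always feasible, and the agent may use any seed that satisfies it. Every closed-loop trajectory is also a nominal path, so it inherits any property shared by all nominal paths, such as a minimum speed or an arrival time. In particular, if all nominal paths make progress, then there is no deadlock.

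The preview is $L=17T$ when $\epsilon\le\epsilon^*/8$. When $\epsilon=(1-\delta)\epsilon^*$ with $\delta$ small, it is $O(T\delta^{-1}\log\delta^{-1})$.

**Remark 2.** Suppose that the mission is finite and all the numbers $\epsilon_e$ are known in advance. Then one may take $\gamma=1$ and use the weight $\epsilon_e$ for every $k_e>t+T$, so no gluing is needed. In this case, the functions $h_e$ need only be known $T$ steps ahead, and $\epsilon=\epsilon^*(T)$ is allowed.

### D. Sharpness of the Threshold

No other barrier, planner, or preview improves on (1). The following construction extends the recursive idea of [14] from $T=1$ to all $T$, by restricting one input from both its past and its future.

**Theorem 2.** *For every $T\ge1$ and $\epsilon>\epsilon^*(T)$, there is a finite fleet of identical linear agents, with finitely many pairwise constraints satisfying Assumption 1, such that every admissible input sequence violates a constraint.*

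*Proof.* Let $\mathcal U_a=[0,1]$, let $x_a(k)=(u_a(k-T),\dots,u_a(k-1))$, and let the nominal inputs be uniform on $[0,1]$. All constraints will be due at times $k\ge T$, so each risk equals the volume of the set that the constraint forbids. Suppose, for a contradiction, that every finite fleet of this kind with finitely many constraints and loads at most $\epsilon$ has a safe trajectory.

Fix $\epsilon'\in(\epsilon^*,\epsilon)$. Call $s>0$ *attainable* if some such fleet has a *root* agent whose loads are at most $\epsilon'$, and whose state at some time $k\ge T$ lies in a fixed box of volume at most $s$ on every safe trajectory. The value $s=1$ is attainable. By delaying all constraints, $k$ can be replaced by any later time.

Let $s$ be attainable with box $F$, and put $\lambda=\epsilon'/s$. For a new agent, at any sufficiently late time, we can rule out any one box $O$ of volume at most $\lambda$. To do so, cut $O$ into finitely many boxes $O_i$ of volume at most $\epsilon-\epsilon'$. For each $i$, take a separate, suitably delayed copy of the fleet, and forbid $O_i\times F$ between the new agent and the root of that copy. The new agent receives load at most $\epsilon'$, and the old roots have loads at most $\epsilon$.

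Write $z_j$ for the inputs of the new agent, indexed from a sufficiently late origin. We may thus rule out one box of volume at most $\lambda$ in each of finitely many windows of $T$ consecutive inputs.

First, let $\beta_j=1$ for $j\le0$, and for $j\ge1$ define

$$\pi_j=\prod_{i=j-T+1}^{j-1}\beta_i,\qquad\beta_j=1-\lambda/\pi_j.$$

In the window ending at $j$, rule out the box on which $z_j>\beta_j$ and $z_i\le\beta_i$ for the other indices $i$. This box has volume $\lambda$, and by induction it forces $z_j\le\beta_j$. We must have $\pi_j>\lambda$ at every stage, since otherwise we could rule out every value of $z_j$ and leave no safe trajectory. Taking $j=1$ shows that

$$s>\epsilon'.\tag{12}$$

The sequence $\beta_j$ is positive and, by induction, nonincreasing. Since $(1-\beta_j)\pi_j=\lambda$, its limit $1-q$ satisfies $q(1-q)^{T-1}=\lambda$.

Second, fix $n\ge T$. Impose the above restrictions for $j=1,\dots,n$, together with their mirror images about the index $n+1$. The mirror images force $z_{2n+2-j}\le\beta_j$. The $T$ windows that contain $z_{n+1}$ are still unused. In each of them, the other inputs are confined to a box of volume $b_n=(\beta_{n+2-T})^{T-1}$, so each window can rule out an interval of length $\lambda/b_n$ for $z_{n+1}$.

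Place these $T$ intervals side by side at one end of $[0,1]$. By our supposition, they cannot cover $[0,1]$. The window ending at $n+1$ is then confined to a box of volume $b_n-T\lambda$, so this value is attainable with the new agent as the root. As $n\to\infty$,

$$b_n-T\lambda\ \longrightarrow\ (1-q)^{T-1}(1-Tq)\ \le\ \frac{\epsilon^*}{\lambda}=\frac{\epsilon^*}{\epsilon'}\,s.$$

Since $\epsilon^*<\epsilon'$, the infimum of the attainable values is zero. This contradicts (12). ∎

Theorem 2 is a worst-case statement over pairwise constraints. A particular collision geometry may tolerate a larger load.

### E. Distributed Controllers

The PCBF (9) involves the whole fleet, but it can be enforced with local information. At time $t$, let two agents communicate if they share a constraint due in $[t,t+L]$. We assume synchronous rounds, unrestricted message sizes and local computation, and that each agent knows $N$ and its own index.

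We use the following result of Rozhoň and Ghaffari [19]. In any $N$-node network, a deterministic algorithm running for $(\log N)^{O(1)}$ rounds partitions the nodes into clusters of diameter $(\log N)^{O(1)}$, measured in the network. It also colors the clusters with at most $c=O(\log N)$ colors, so that adjacent clusters have different colors.

**Theorem 3.** *Let Assumption 1 hold with fixed $T$ and $\epsilon<\epsilon^*(T)$. In the above communication model, whenever $H(t,x)<0$, seeds satisfying (11) can be found deterministically in $(\log N)^{O(1)}$ rounds.*

*Proof.* Let $E$ be the set of constraints due in $[t,t+L]$. Put $\lambda=\gamma^{1/(2c)}$ and $d=d(\lambda)$, so that $d=O(c\log c)$. Apply the decomposition to the network that joins agents at most $2d$ hops apart. Clusters of equal color are then more than $2d$ hops apart.

We fix the seeds one color at a time. Let $g^i$ be the mean of $g$ given the seeds of the first $i$ colors. We maintain $\lambda^{-2i}g^i\in\mathcal R$, which holds for $i=0$ and is (11) for $i=c$.

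For a cluster $Q$ of color $i$, let $A_Q$ contain the constraints that involve an agent of $Q$, and let $E_Q$ contain the constraints at distance less than $d$ from $A_Q$. All agents appearing in $E_Q$ are within $d$ hops of $Q$, so the sets $E_Q$ of this color have no agents in common. One agent of $Q$ collects the data of $E_Q$. It then uses Lemma 3 to choose the seeds of $Q$ so that the restriction of $\lambda^{-2(i-1)}g^i$ to $E_Q$ is in $\mathcal R$.

Let $A=\bigcup_QA_Q$ and $B=\big(\bigcup_QE_Q\big)\setminus A$, let $C$ contain the remaining constraints, and put $p=\lambda^{-2i}g^i$. The polynomial $Z$ factors over the mutually nonadjacent sets $E_Q$, so $(p_A,\lambda^2p_B,0)\in\mathcal R$. Since $g^i=g^{i-1}$ outside $A$, we also have $(0,\lambda^2p_B,p_C)\le\lambda^{-2(i-1)}g^{i-1}\in\mathcal R$. Lemma 4 gives $p\in\mathcal R$. The decomposition and each of the $c$ stages take polylogarithmically many rounds. ∎

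Theorems 1 and 3 do not bound the computation, and evaluating $Z$ exactly is hard on general graphs [12]. For a constant factor less load, sums of probabilities suffice. At times $t$ that are multiples of $T$, give agent $a$ the local barrier $\Phi_a-1/8$, where

$$\Phi_a(t,x)\triangleq\sum_{e:\ a\in J_e,\ t<k_e\le t+T}P_e(t,x).$$

Each agent draws a nominal *proposal*, consisting of its next $T$ seeds. For a group $J$ of one or two agents, let $F_J$ be the number of constraints with $J_e=J$ and $k_e\in(t,t+T]$ that the proposals violate. Let $G_J$ be the sum of $P_e(t+T,x(t+T))$ under the proposals, over the constraints with $J_e=J$ and $k_e\in(t+T,t+2T]$. Both quantities depend only on the proposals of $J$. The agents perform the following *repairs*, in any order, until neither applies, and then execute their proposals.

1. If $F_J\ge1$, then the agents of $J$ redraw their proposals.
2. If $\sum_{J\ni a}G_J\ge1/8$, then agent $a$ picks one group $J\ni a$ with probability proportional to $G_J$, and the agents of $J$ redraw.

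**Theorem 4.** *Let Assumption 1 hold with $T\epsilon\le1/128$. Then, with probability one, every negotiation terminates and the fleet is safe for all time, using preview $2T$. The expected number of redraws by any agent in any block of $T$ steps is at most $80T\epsilon$.*

*Proof.* We adapt the witness arguments of [20]–[22]. Suppose that $\Phi_a(t,x)<1/8$ for all $a$, which holds at $t=0$ because $\Phi_a\le T\epsilon$ there. Give a repair of the first kind the label $(J,0)$ and the weight $\mathbb E F_J$. Give a repair of the second kind the label $(J,a)$ and the weight $8\,\mathbb E G_J$. These expectations are over nominal proposals. By (5), $\sum_{J\ni a}\mathbb E G_J\le T\epsilon$. Hence, the labels whose group contains $a$ have total weight

$$w_a\le\Phi_a(t,x)+16T\epsilon\le1/4.$$

At any moment, form the *history* of a group $J$ by scanning the past repairs backward, keeping each one whose group meets $J$ or the group of a repair already kept. We identify label sequences that differ by swaps of consecutive repairs with disjoint groups. The weight of a history is the product of the weights of its labels.

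First, we bound the total weight of all possible histories. A nonempty history of $\{a\}$ is a history of some $J\ni a$ followed by a repair of $J$. A history of $\{a,b\}$ can be reordered as its history of $\{a\}$ followed by a history of $\{b\}$. By induction on the length, the total weight is at most $1+4w_a\le2$ for a single agent, and at most $4$ for a pair.

Next, we show that a given history occurs with probability at most its weight. Draw in advance an infinite list of proposals for each agent. A history determines which list entries each of its repairs discarded, and which entries $J$ holds afterward. All of these entries are distinct. Condition on the lists. A repair $(J,0)$ requires $F_J\ge1$ at its entries. A repair $(J,a)$ requires a choice whose probability, given the past, is at most $8G_J$ at its entries. Each entry of $a$ is used for at most one such choice, because it is then discarded. The conditional probability of the history is therefore at most the product of these factors $F_J$ and $8G_J$. Averaging over the independent entries gives its weight.

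Different redraws of $a$ produce different nonempty histories of $\{a\}$, so their expected number is at most $4w_a$. The negotiation thus terminates with probability one. At termination, the block is safe and $\Phi_a(t+T,\cdot)=\sum_{J\ni a}G_J<1/8$, which continues the induction.

Lastly, the final entries of $J$ are distinct from those discarded in its history. The same calculation therefore bounds the mean of the final value of $G_J$ by $4\,\mathbb E G_J$. It follows that $\Phi_a$ has mean at most $4T\epsilon$ at the start of every block. The expected number of redraws is then at most $4(4T\epsilon+16T\epsilon)=80T\epsilon$. ∎

The order $T\epsilon$ cannot be improved. If each nominal input of a single agent is forbidden independently with probability $\epsilon$, then any safe filter must intervene in a block with probability at least $1-(1-\epsilon)^T$.

## IV. Case Study: Satellite and Aircraft Fleets

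We now verify Assumption 1 for a many-agent version of the satellite problem in [2]. Consider vehicles with positions $y_a\in\mathbb R^3$ and dynamics $\ddot y_a=\phi(\tau,y_a,\dot y_a)+u_a$ in continuous time $\tau$. Each must stay at least a distance $\rho$ from the other vehicles and from debris with known trajectories. Each vehicle starts on a reference trajectory $\bar y_a$ generated by an input $\bar u_a$, and these references may collide. Let $\phi$ be Lipschitz in position and velocity, with constants $\ell_1$ and $\ell_2$, in the region flown.

Fix a sampling period $\Delta$ and a radius $R$. An *encounter* of a vehicle with another object is a time interval, within one period, over which their relative reference position travels an arc length of at most $6R$. Suppose that, for each vehicle and each period, at most $n\ge1$ encounters in total cover all approaches of other references to within $3R$. A straight pass counts once per period, regardless of its speed. Suppose also that there are no such approaches in the first period.

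**Corollary 1.** *If $R\ge72\rho\sqrt n$, then any number of vehicles can remain separated at all times, using a preview of a constant number of periods, while*

$$\|y_a-\bar y_a\|\le R,\qquad\|u_a-\bar u_a\|\le R\left(\frac8{\Delta^2}+\frac{4\ell_2}\Delta+\ell_1\right).$$

*If $R\ge314\rho\sqrt n$, then the negotiation in Theorem 4 achieves this with probability one.*

*Proof.* Let the seeds be uniform in the ball of radius $R$, with $\xi_a(-1)=0$. On $[k\Delta,(k+1)\Delta]$, let

$$y_a=\bar y_a+(1-\sigma)\,\xi_a(k-1)+\sigma\,\xi_a(k),$$

where $\sigma(\tau)$ moves from rest at $0$ to rest at $1$ with $|\ddot\sigma|=4/\Delta^2$ and $0\le\dot\sigma\le2/\Delta$. The stated bounds then hold for all seeds. Take $x_a(k+1)=(\xi_a(k-1),\xi_a(k))$ and $T=2$, and let $h_e$ equal $\rho$ minus the minimum distance over the period.

A collision can occur only during an encounter. There, the relative position is 1-Lipschitz with respect to the reference arc length plus $4R\sigma$, and this parameter increases by at most $10R$. A collision thus implies a distance of at most $2\rho$ at one of $\lceil5R/\rho\rceil\le6R/\rho$ fixed times. At each such time, one seed of the vehicle has a coefficient of at least $1/2$, so this event has probability at most $(4\rho/R)^3$. Therefore $\epsilon\le384\,n\rho^2/R^2$. This is less than $0.075<\epsilon^*(2)$ in the first case and at most $1/256$ in the second. ∎

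For given $n$, the required thrust depends on neither the fleet size nor the closing speeds, and no vehicle needs to be able to stop or loiter. The order $\rho\sqrt n$ is also necessary in the worst case. A disk of radius $R$ can be covered by $O(R^2/\rho^2)$ open balls of radius $\rho$. Such a sheet of debris, swept across a reference trajectory, strikes any vehicle that stays within $R$ of that reference.

## V. Conclusion

We have shown that, for cooperative agents with known dynamics and pairwise constraints, a randomized nominal law with load below $\epsilon^*(T)$ generates a PCBF under input constraints, without any backup set. No larger load can be guaranteed by any method. The PCBF can be enforced with local communication, and at a constant factor less load, a simple negotiation attains the optimal order of intervention frequency. It remains open whether the exact threshold can be reached with polynomial computation, whether the preview must grow as the threshold is approached, and what the threshold becomes without communication.

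## Appendix

*Proof of Lemma 4.* Let $p^0=(p_A,\kappa p_B,0)$ and $p^1=(0,\kappa p_B,p_C)$, which are in $\mathcal R$ by Lemma 1. Write $v^j=v_{p^j}$ and $r^j=r_{p^j}$. We interpolate slowly from $v^0$ to $v^1$ across $B$ to obtain an upper bound for the recurrence (3) at $p$. Put $m=d(\kappa)-4$, and define

$$\chi_e\triangleq\min\Big\{1,\max\Big\{0,\frac{\operatorname{dist}(e,A)-2}{m}\Big\}\Big\},\qquad\hat v(S,e)\triangleq(1-\chi_e)\,v^0(S,e)+\chi_e\,v^1(S,e).$$

Note that $|\chi_e-\chi_f|\le1/m$ for adjacent $e$ and $f$.

First, we show that if $\Gamma(f)\subseteq B$ and $f\notin S$, then

$$0\le v^j(S,f)\le4\log\frac\kappa{\kappa-1}\le m\log\kappa,\qquad j=0,1.\tag{13}$$

Let $K\subseteq B$ be a clique. Multiplying $p^j$ by $\kappa$ on $K$ gives a vector in $\mathcal R$, by the hypothesis and Lemma 1, and it multiplies the sum in (2) by $\kappa$. That sum is therefore less than $1/\kappa$ at $p^j$, so for every set $S'$,

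$$Z_{p^j}(S'\setminus K)\le\frac\kappa{\kappa-1}\,Z_{p^j}(S').$$

All footprints have the same length in time. Thus, a footprint that meets $V_f$ contains the first or the last site in $V_f$ of some agent of $J_f$. It follows that $\Gamma(f)$ is a union of at most four cliques, and removing them in turn proves (13).

Second, we show that for all $f\notin S$ and $e\in\Gamma(f)$,

$$p_f\exp\hat v(S,f)\le(1-\chi_e)\,r^0(S,f)+\chi_e\,r^1(S,f)<1.\tag{14}$$

The strict inequality holds because $r^0,r^1<1$. For the other inequality, there are three cases.

*Case i:* If $\Gamma(f)$ meets $A$, then $\chi=0$ on $\Gamma(f)$ and $f\notin C$. Thus $p_f\le p^0_f$, which gives (14).

*Case ii:* If $\Gamma(f)$ meets $C$, then every member of $\Gamma(f)$ is at distance at least $m+2$ from $A$. Thus $\chi=1$ on $\Gamma(f)$ and $p_f\le p^1_f$, which gives (14).

*Case iii:* If $\Gamma(f)\subseteq B$, then $p^0_f=p^1_f=\kappa p_f$. By (13) and $|\chi_e-\chi_f|\le1/m$,

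$$\hat v(S,f)\le(1-\chi_e)\,v^0(S,f)+\chi_e\,v^1(S,f)+\log\kappa,$$

and (14) follows from the convexity of the exponential.

Lastly, we show by induction on $|S|$ that $Z_p(S)>0$ and that $v_p(S,e)\le\hat v(S,e)$ for all $e\notin S$. Both statements are clear for $S=\emptyset$. For $f\in S$, the induction hypothesis and (14) give $r_p(S\setminus\{f\},f)<1$, so $Z_p(S)>0$ by (2). Then (3), the induction hypothesis, (14), and the convexity of $\psi$ give

$$\begin{aligned}v_p(S,e)&\le\sum_i\psi\big((1-\chi_e)\,r^0(S_i,f_i)+\chi_e\,r^1(S_i,f_i)\big)\\&\le(1-\chi_e)\,v^0(S,e)+\chi_e\,v^1(S,e)=\hat v(S,e).\end{aligned}$$

This completes the induction, so $p\in\mathcal R$. ∎
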